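\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\Xv}{\mathbf{X}}
\newcommand{\Yv}{\mathbf{Y}}
\newcommand{\Rv}{\mathbf{R}}
\newcommand{\Cv}{\mathbf{C}}

\begin{document}
\title{A Short Proof of the Disjoint Weighted Alignment Chain Bounds for Index Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short, self-contained proof of the converse bounds that Liu and Sadeghi derived from disjoint weighted alignment chains. One argument covers single-server and multi-server index coding. It attaches one inequality to each edge of the chain, of the same form for basic and crossing towers, and the sum of these inequalities telescopes to the bound. The servers enter only through one property of the usual polymatroidal set function. As a by-product, the bounds remain valid when crossing towers are nested between consecutive floors of other crossing towers. On a $10$-message problem, this gives a tighter bound on the symmetric rate than any disjoint chain does.
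\end{abstract}

\section{Introduction}\label{sec:intro}

In the index coding problem of Birk and Kol \cite{BK}, $n$ messages are broadcast to receivers that already hold some of them; see \cite{AK} for a survey. In centralized index coding (CIC), one server stores all the messages. In distributed index coding (DIC), each of several servers stores a subset of them and has its own broadcast link \cite{OHL,LSAK}.

Two standard converse results are the maximum acyclic induced subgraph (MAIS) bound \cite{BBJK} and the polymatroidal bound \cite{BKL,ABKSW}. The latter is a linear program with exponentially many variables, so explicit consequences of it are useful. One such consequence comes from the alignment chains of Maleki, Cadambe, and Jafar \cite{MCJ,Jafar}.

Liu and Sadeghi \cite{LS} unified the alignment chain and MAIS bounds by placing a tower of messages on each edge of a chain. Their main result is the bound for \emph{disjoint weighted alignment chains}, which is \cite[Theorem 2]{LS} for CIC and \cite[Theorem 4]{LS} for DIC. The DIC bound contains their Theorems 1--3 as special cases. The proofs occupy four appendices and use nine lemmas and two set functions. Later work allows sets of messages as components of a chain \cite{LSacyclic} and adds security constraints \cite{secure}; see also \cite{thesis}. We know of no simpler proof than that of \cite{LS} and compare ours with it. (We have not seen the full texts of \cite{LSacyclic,thesis}.)

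In this paper, we prove the DIC bound, and with it all four theorems, by two short lemmas and one summation. There are two simplifications. First, all that is needed about the servers is one inequality for the ordinary set function $g$: the quantity $g(S)+g(T)-g(S\cup T)$ is at most the total capacity of the servers that meet both $S$ and $T$. This removes the two-argument set function of \cite{LS} and the separate treatment of DIC. Second, we bound one edge at a time, expressing its interaction with the other edges through the conditional values $g(a|b)$ of single messages. These terms cancel in the sum over the edges. We therefore need no estimate for a crossing tower together with the towers it covers, no concatenation lemma, and no case analysis. Separately, we observe that the same cancellation takes place for suitably nested towers.

The chains and the bounds for disjoint chains are due to \cite{LS}. The function $g$ is the standard one \cite{BKL,ABKSW}, and its use along a chain goes back to \cite{BKL,MCJ}. The floor-by-floor climb and the comparison with a fixed reference message in our Lemma~\ref{lem:edge} have counterparts in Lemmas 5, 7, and 8 of \cite{LS}. We carry out the climb with the classical triangle inequality for conditional entropy (cf.\ \cite{Shannon}), applied to $g$. The server inequality is a quantitative form of the additivity axiom in \cite[Theorem 3]{LSAK}. It also follows from the two-argument axioms used in \cite{LS}, but we prove it directly.

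{\it Notation:} We write $[a:b]$ for the set of integers $x$ with $a\le x\le b$, which may be empty, and $[b]$ for $[1:b]$. For $S\subseteq[n]$, put $S^c\doteq[n]\setminus S$. The binary entropy function is $H_{\rm b}$.

\section{System Model}\label{sec:model}

We use the model of \cite{LS}. The messages $X_1,\dots,X_n$ are independent, $X_i$ is uniform on $\{0,1\}^{u_i}$, and $\Xv_S\doteq(X_i,i\in S)$. Receiver $i$ wants $X_i$ and holds $\Xv_{A_i}$, where $i\notin A_i$. Its interfering messages are those in $B_i\doteq(A_i\cup\{i\})^c$.

Let $N$ be the family of nonempty subsets of $[n]$. Server $J\in N$ has a link of finite capacity $C_J\ge0$. In a code, it broadcasts an $r_J$-bit function $Y_J$ of $\Xv_J$. For $P\subseteq N$, put $\Yv_P\doteq(Y_J,J\in P)$. Receiver $i$ estimates $X_i$ from $(\Yv_N,\Xv_{A_i})$.

Given $\Cv=(C_J,J\in N)$, a rate tuple $\Rv=(R_i,i\in[n])$ is \emph{achievable} if, for each $\epsilon>0$, some code and some positive integer $r$ satisfy $u_i\ge rR_i$ for all $i$ and $r_J\le rC_J$ for all $J$, with probability at most $\epsilon$ that any receiver errs. A symmetric rate $R_{\rm sym}$ is achievable if $(R_{\rm sym},\dots,R_{\rm sym})$ is. The CIC problem is the case in which $C_{[n]}=1$ and all other capacities vanish. For $S,T\subseteq[n]$, put
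\[
C(S,T)\doteq\sum_{J\in N:\;J\cap S\ne\emptyset,\;J\cap T\ne\emptyset}C_J .
\]

\section{Preliminaries}\label{sec:prelim}

The following definition collects Definitions 2, 4, and 5 of \cite{LS}.

\begin{definition}[Disjoint Weighted Alignment Chain, \cite{LS}]\label{def:chain}
Take messages $i(1),\dots,i(m+1)$. For each \emph{edge} $j\in[m]$, take a \emph{tower} of messages $k_1(j),\dots,k_{h_j}(j)$ of height $h_j\ge1$, and integers
\[
1\le s_{h_j,j}\le\dots\le s_{1,j}=j,\qquad j+1=t_{1,j}\le\dots\le t_{h_j,j}\le m+1 .
\]
Write $s_j\doteq s_{h_j,j}$, $t_j\doteq t_{h_j,j}$, $G_j\doteq[s_j:t_j-1]$, and $M\doteq\{j:|G_j|\ge2\}$. These data form a disjoint weighted alignment chain if
\begin{enumerate}
\item $i(1)\in B_{i(m+1)}$ or $i(m+1)\in B_{i(1)}$;\label{c:ends}
\item $\{i(s_{\ell,j}),i(t_{\ell,j}),k_1(j),\dots,k_{\ell-1}(j)\}\subseteq B_{k_\ell(j)}$ for all $j\in[m]$ and all \emph{floors} $\ell\in[h_j]$;\label{c:floors}
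\item the sets $G_j$, $j\in M$, are pairwise disjoint.\label{c:disjoint}
\end{enumerate}
\end{definition}

Messages may be repeated. The tower on edge $j$ is called \emph{crossing} if $j\in M$. Otherwise it is called \emph{basic}, and $G_j=\{j\}$. We write $K(j)\doteq\{k_1(j),\dots,k_{h_j}(j)\}$.

The \emph{gaps} of edge $j$ are the nonempty intervals among
\begin{equation}\label{eq:gaps}
[s_{\ell,j}:s_{\ell-1,j}-1],\qquad[t_{\ell-1,j}:t_{\ell,j}-1],\qquad\ell\in[2:h_j].
\end{equation}
They partition $G_j\setminus\{j\}$. A \emph{segment} is either a gap or the whole interval $[m]$. We \emph{assign} each edge $j$ to the smallest segment $[p:q-1]$ that contains it, and call $e_j\doteq q$ its \emph{anchor}.

By Condition~\ref{c:disjoint}, all gaps are pairwise disjoint, and every edge inside a gap carries a basic tower. The edges in no gap are those of $M\cup M'$, where $M'\doteq[m]\setminus\bigcup_{j\in M}G_j$, and their sets $G_j$ partition $[m]$. Hence
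\begin{equation}\label{eq:tiling}
\text{each segment is partitioned by the sets $G_j$ of the edges $j$ assigned to it.}
\end{equation}

\section{Main Results}\label{sec:main}

For a chain and a rate tuple $\Rv$, put
\[
W(\Rv)\doteq\sum_{j\in[m+1]}R_{i(j)}+\sum_{j\in[m]}\sum_{\ell\in[h_j]}R_{k_\ell(j)} .
\]
The number of terms, $1+m+\sum_jh_j$, is the count denoted by $|\mathcal I|+|\mathcal K|$ in \cite{LS}. The theorems there concern the symmetric rate. The forms below for general $\Rv$ are implicit in their proofs.

\subsection{The Chain Bound for CIC}

\begin{theorem}[{cf.\ \cite[Theorem 2]{LS}}]\label{thm:cic}
Every disjoint weighted alignment chain of a CIC problem and every achievable $\Rv$ satisfy $W(\Rv)\le m$. In particular, an achievable symmetric rate satisfies
\[
R_{\rm sym}\le\frac{m}{1+m+\sum_{j\in[m]}h_j}.
\]
\end{theorem}

\subsection{The Chain Bound for DIC}

Define the \emph{cost} of edge $j$ by
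\begin{equation}\label{eq:cost}
c_j\doteq C\big(\{i(s_j),i(t_j)\}\cup K(j),\ \{i(s_j),i(e_j)\}\cup K(j)\big).
\end{equation}

\begin{theorem}[{cf.\ \cite[Theorem 4]{LS}}]\label{thm:dic}
Every disjoint weighted alignment chain of a DIC problem with link capacities $\Cv$ and every achievable $\Rv$ satisfy $W(\Rv)\le\sum_{j\in[m]}c_j$. In particular, an achievable symmetric rate satisfies
\begin{equation}\label{eq:dic}
R_{\rm sym}\le\frac{\sum_{j\in[m]}c_j}{1+m+\sum_{j\in[m]}h_j}.
\end{equation}
\end{theorem}

Both theorems are proved in Appendix~\ref{app:main}.

Inequality \eqref{eq:dic} agrees with \cite[Theorem 4]{LS} term by term. An edge $j\in M\cup M'$ has anchor $m+1$, so the two sets in \eqref{eq:cost} are those called $T_1(j)$ and $T_2(j)$ there. An edge $j'$ in the first interval of \eqref{eq:gaps} is basic with anchor $s_{\ell-1,j}$, which gives $T_3(j')$ and $T_4(j,\ell,j')$. An edge $j'$ in the second interval is basic with anchor $t_{\ell,j}$, which gives $T_3(j')$ and $T_5(j,\ell,j')$. Theorems 1 and 3 of \cite{LS} are the cases $M=\emptyset$ of the two theorems above.

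\subsection{Nested Crossing Towers}

The result of this subsection is a by-product and is not used in the proof of Theorems~\ref{thm:cic} and~\ref{thm:dic}.

\begin{theorem}\label{thm:nested}
Theorems~\ref{thm:cic} and~\ref{thm:dic} remain true if Condition~\ref{c:disjoint} is weakened to the following: whenever $j\ne j'$ and $G_j\cap G_{j'}\ne\emptyset$, either $G_{j'}$ lies in a gap of $j$, or $G_j$ lies in a gap of $j'$.
\end{theorem}

\begin{example}\label{ex:nested}
Take the $10$-message CIC problem with $B_1=B_2=B_3=\emptyset$, $B_4=\{1\}$, and
\[
B_5=\{1,2\},\quad B_6=\{1,4,5\},\quad B_7=\{2,3\},\quad B_8=\{2,4,7\},\quad B_9=\{3,4\},\quad B_{10}=\{3,4,9\}.
\]
Let $m=3$ and $i(j)=j$. Put the towers $(5,6)$, $(7,8)$, $(9,10)$ on edges $1,2,3$, with $s_{2,j}=j$ and $t_{2,j}=4$. Theorem~\ref{thm:nested} gives $R_{\rm sym}\le3/10$, whereas no disjoint chain gives a bound below $1/3$ in Theorem~\ref{thm:cic}.
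\end{example}

Theorem~\ref{thm:nested} and the last claim are proved in Appendix~\ref{app:nested}.

\appendices

\section{Proof of Theorems~\ref{thm:cic} and~\ref{thm:dic}}\label{app:main}

Let $\Rv$ be achievable. Fix $\epsilon\in(0,1/2)$, and take a code and an integer $r$ as in Section~\ref{sec:model}. Define
\[
g(S)\doteq\tfrac1rH(\Yv_N|\Xv_{S^c}),\qquad g(S|T)\doteq g(S\cup T)-g(T),\qquad\rho_k\doteq(1-\epsilon)R_k-H_{\rm b}(\epsilon).
\]
Inside $g$, commas denote unions and a message $k$ stands for $\{k\}$. We have $g(\emptyset)=0$, and the chain rule $g(S,S'|T)=g(S|T)+g(S'|S,T)$ holds by definition.

\begin{lemma}\label{lem:g}
For all $S,T\subseteq[n]$ and $k\in[n]$:
\begin{itemize}
\item[(a)] $g(S|T)$ is nonnegative and does not increase when $T$ is enlarged;
\item[(b)] $g(k|T)\ge\rho_k$ if $T\subseteq B_k$;
\item[(c)] $g(S)-g(S|T)\le C(S,T)$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
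By definition, $rg(S|T)=I(\Xv_{S\setminus T};\Yv_N|\Xv_{(S\cup T)^c})\ge0$. For $k\notin T$, independence of the messages gives
\[
rg(k|T)=u_k-H(X_k|\Yv_N,\Xv_{(T\cup\{k\})^c}),
\]
and $g(k|T)=0$ for $k\in T$. This proves (a) for $S=\{k\}$, and the chain rule extends it to all $S$. If $T\subseteq B_k$, then $A_k\subseteq(T\cup\{k\})^c$, so by Fano's inequality the displayed entropy is at most $H_{\rm b}(\epsilon)+\epsilon u_k$. This proves (b).

For (c), let $P$ be the set of servers disjoint from $T$. Since $\Yv_P$ is a function of $\Xv_{T^c}$,
\[
rg(S|T)\ge I(\Xv_{S\setminus T};\Yv_P|\Xv_{(S\cup T)^c})=H(\Yv_P|\Xv_{(S\cup T)^c})\ge H(\Yv_P|\Xv_{S^c}).
\]
Hence $rg(S)-rg(S|T)\le\sum_{J\in N\setminus P}H(Y_J|\Xv_{S^c})$. Each $J$ in this sum meets $T$. Its term is zero unless $J$ also meets $S$, and is always at most $rC_J$.
\end{IEEEproof}

The next lemma is the inequality that we attach to an edge. It involves neither the chain nor any other tower.

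\begin{lemma}\label{lem:edge}
Let $a_\ell,b_\ell,k_\ell$, $\ell\in[h]$, be messages, not necessarily distinct, where $h\ge1$. Put $K_\ell\doteq\{k_1,\dots,k_\ell\}$, with $K_0=\emptyset$, and suppose that $\{a_\ell,b_\ell\}\cup K_{\ell-1}\subseteq B_{k_\ell}$ for all $\ell\in[h]$. Then for every message $z$,
\begin{align}
&g(b_1)+\sum_{\ell=1}^h\rho_{k_\ell}+g(a_h|z)-g(b_h|z)\nonumber\\
&\qquad\le C\big(\{a_h,b_h\}\cup K_h,\{a_h,z\}\cup K_h\big)+\sum_{\ell=2}^h\big(g(a_\ell|a_{\ell-1})+g(b_{\ell-1}|b_\ell)\big).\label{eq:edge}
\end{align}
\end{lemma}

\begin{IEEEproof}
We follow the quantity $w_\ell\doteq g(b_\ell)+g(K_\ell|a_\ell,b_\ell)$ up the tower, using parts (a)--(c) of Lemma~\ref{lem:g}. On the first floor, (b) gives
\begin{equation}\label{eq:bottom}
g(b_1)+\rho_{k_1}\le w_1 .
\end{equation}
For $\ell\in[2:h]$, the chain rule and (a) give
\begin{align}
w_{\ell-1}&\le g(b_{\ell-1})+g(b_\ell,a_\ell,K_{\ell-1}|a_{\ell-1},b_{\ell-1})\nonumber\\
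&\le g(b_{\ell-1})+g(b_\ell|b_{\ell-1})+g(a_\ell|a_{\ell-1})+g(K_{\ell-1}|a_\ell,b_\ell)\nonumber\\
&=g(b_\ell)+g(b_{\ell-1}|b_\ell)+g(a_\ell|a_{\ell-1})+g(K_{\ell-1}|a_\ell,b_\ell)\nonumber\\
&\le w_\ell-\rho_{k_\ell}+g(a_\ell|a_{\ell-1})+g(b_{\ell-1}|b_\ell),\label{eq:climb}
\end{align}
where the last step uses $g(k_\ell|a_\ell,b_\ell,K_{\ell-1})\ge\rho_{k_\ell}$ from (b). On the top floor, write $a,b,K$ for $a_h,b_h,K_h$. By (c) and then (a),
\begin{align}
C\big(\{a,b\}\cup K,\{a,z\}\cup K\big)&\ge g(a,b,K)-g(b|a,z,K)\nonumber\\
&=w_h+g(a|b)-g(b|a,z,K)\nonumber\\
&\ge w_h+g(a|b,z)-g(b|a,z)\nonumber\\
&=w_h+g(a|z)-g(b|z).\label{eq:top}
\end{align}
Combining \eqref{eq:bottom}, \eqref{eq:climb} for $\ell\in[2:h]$, and \eqref{eq:top} gives \eqref{eq:edge}.
\end{IEEEproof}

It remains to add up these inequalities.

\begin{IEEEproof}[Proof of Theorems~\ref{thm:cic} and~\ref{thm:dic}]
Put $D(p,q)\doteq g(i(p)|i(q))$, so that $D(q,q)=0$. By Condition~\ref{c:floors}, Lemma~\ref{lem:edge} applies to each edge $j$ with $a_\ell=i(s_{\ell,j})$, $b_\ell=i(t_{\ell,j})$, $k_\ell=k_\ell(j)$, and $z=i(e_j)$. In view of \eqref{eq:gaps} and \eqref{eq:cost}, it reads
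\begin{equation}\label{eq:each}
g(i(j+1))+\sum_{\ell\in[h_j]}\rho_{k_\ell(j)}+D(s_j,e_j)-D(t_j,e_j)\le c_j+\sum_{\text{gaps }[p:q-1]\text{ of }j}D(p,q).
\end{equation}
Sum \eqref{eq:each} over $j\in[m]$. The edges assigned to a segment $[p:q-1]$ all have anchor $q$, and by \eqref{eq:tiling} their intervals $[s_j:t_j-1]$ partition it. Their differences $D(s_j,q)-D(t_j,q)$ therefore telescope to $D(p,q)$. Thus every gap contributes the same amount to both sides, and only the segment $[m]$ is left:
\[
D(1,m+1)+\sum_{j=2}^{m+1}g(i(j))+\sum_{j\in[m]}\sum_{\ell\in[h_j]}\rho_{k_\ell(j)}\le\sum_{j\in[m]}c_j .
\]
Lemma~\ref{lem:g}(b) gives $g(i(j))\ge\rho_{i(j)}$ for $j\in[2:m]$. With the chain rule and either alternative of Condition~\ref{c:ends}, it also gives
\[
D(1,m+1)+g(i(m+1))=g(i(1),i(m+1))\ge\rho_{i(1)}+\rho_{i(m+1)} .
\]
Hence $W(\rho_1,\dots,\rho_n)\le\sum_jc_j$, an inequality that no longer involves the code. Letting $\epsilon\to0$ proves Theorem~\ref{thm:dic}. In the CIC problem every $c_j$ equals $1$, which gives Theorem~\ref{thm:cic}.
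\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:nested} and of the Claim in Example~\ref{ex:nested}}\label{app:nested}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:nested}]
Appendix~\ref{app:main} needs only three consequences of Condition~\ref{c:disjoint}: different edges have different gaps, each edge lies in a smallest segment, and \eqref{eq:tiling} holds. We check them under the weaker condition.

Suppose that a gap $\Gamma$ of $j$ meets a gap $\Gamma'$ of $j'\ne j$. After exchanging the two if necessary, $G_{j'}$ lies in a gap of $j$, which must be $\Gamma$. So $\Gamma'\subsetneq G_{j'}\subseteq\Gamma$. This gives the first two facts. It also shows that the gaps properly contained in a segment are exactly the gaps of the edges in that segment.

Next, $G_j\subseteq\Gamma$ whenever $j$ lies in a segment $\Gamma$. This is clear for $\Gamma=[m]$. If $\Gamma$ is a gap of $j_0$, then $G_{j_0}$ contains $j$ and so cannot lie in a gap of $j$. Hence $G_j$ lies in a gap of $j_0$, which must be $\Gamma$.

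The sets $G_j$, $j\in\Gamma$, thus have union $\Gamma$, and any two of them are disjoint or strictly nested. So the maximal ones partition $\Gamma$. Finally, $G_j$ is maximal exactly when $j$ lies in no gap of an edge in $\Gamma$, that is, when $j$ is assigned to $\Gamma$. This proves \eqref{eq:tiling}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the claim in Example~\ref{ex:nested}]
Consider a disjoint chain. Call $2-h_j$ the deficit of edge $j$, and call the sets $G_j$, $j\in M\cup M'$, blocks. A bound below $1/3$ requires the total deficit to be at most $0$.

Every message $k$ in a tower has $B_k\ne\emptyset$, so the only possible towers of height at least $2$ are
\[
(4,6),\ (4,8),\ (4,9),\ (4,10),\ (5,6),\ (7,8),\ (9,10),\ (4,9,10).
\]
If one of these is basic and joins two different messages, those messages are $3$ and $4$. For the tower $(4,9,10)$, both $i(s_{\ell,j})$ and $i(t_{\ell,j})$ equal $1$ when $\ell=1$ and lie in $\{3,4\}$ when $\ell=2$. So this tower is crossing, and its block has an edge of height $1$ on each side of it. Consequently every block has deficit at least $0$, with equality only if all its heights are $2$.

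In a block $G_j$ with all heights $2$, the messages $i(s_j),i(t_j)\in B_{k_2(j)}$ arise from $i(j),i(j+1)\in B_{k_1(j)}$ only by changes between $3$ and $4$. By the list above, they are both $1$ or both in $\{2,3,4\}$. If the total deficit were at most $0$, this would hold for every block, and hence also for the pair $i(1),i(m+1)$. That contradicts Condition~\ref{c:ends}.
\end{IEEEproof}

\end{document}
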